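\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Optimal Price of Relevance in Non-Monotone\\ Submodular Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Targeted subset selection often combines a modular relevance score $\ell$ with a submodular score $f$ for coverage and diversity. We determine how much of $f$ an efficient algorithm can secure while keeping nearly all of $\ell$. Let $f$ be non-negative and submodular on $n$ elements, and let $\ell$ have weights of either sign. The best $\alpha$ for which a polynomial-time algorithm can guarantee $\E[f(A)+\ell(A)]\ge \alpha f(O)+\beta\ell(O)$ for all $O$ is $(2\omega+o(1))/\ln\frac1{1-\beta}$ as $\beta\to1$, where $\omega\approx0.567$ solves $\omega e^\omega=1$. For $\beta=1$, up to an inverse-polynomial additive error, it is $(2\omega+o(1))/\ln n$. The previous bounds were a guarantee of order $(1-\beta)\ln\frac1{1-\beta}$ and a constant upper bound. Our algorithm rests on a sampler that realizes any prescribed inclusion probabilities exactly, never evaluates $f$, and is within a factor $O(\log n)$ of the best such sampler for every $f$ at once.
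\end{abstract}

\section{Introduction}

Targeted data subset selection looks for a subset of a large pool that resembles a small query set. Submodular Mutual Information (SMI) supplies widely used objectives for this task \cite{iyer,prism}. Beck, Pham and Iyer \cite{beck} related the values of four such objectives to two measures of quality, query relevance and query coverage. They found a trade-off between the two, and they proposed extending the analysis to conditional measures, where the subset must also avoid a private set. Their bounds describe a given subset. They do not say which combinations of these qualities an algorithm can guarantee.

That question is an instance of a basic problem in submodular optimization. Relevance scores, graph-cut privacy penalties and labeling costs are modular, and they add up to one modular function $\ell$ with weights of both signs. Coverage and diversity add up to a submodular function $f$, which in general is not monotone. We want to lose almost nothing on $\ell$ and as little as possible on $f$. Call an algorithm an $(\alpha,\beta)$-approximation if its expected value is at least $\alpha f(O)+\beta\ell(O)$ for every set $O$.

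For monotone $f$, Sviridenko, Vondr\'ak and Ward \cite{svw} obtain $(1-1/e,1)$ up to a small additive error. For non-monotone $f$, a constant $\alpha$ is achievable at $\beta=1$ when all weights have the same sign \cite{lu,qi}. For mixed signs, Bodek and Feldman \cite{bodek} obtained $\alpha\approx\beta(1-\beta)/(1+\beta)$. Qi \cite{qi} improved this to a bound of order $(1-\beta)\ln\frac1{1-\beta}$ near $\beta=1$ and ruled out $(0.408,1)$. Whether any constant is achievable at $\beta=1$ was left open. The recent progress on constrained non-monotone maximization \cite{aggarwaldu,feldmankuhnle,threshold} concerns a single non-negative objective.

We show that no constant is achievable at $\beta=1$, and that the best $\alpha$ decays only logarithmically as $\beta\to1$. Our upper and lower bounds agree in the leading constant.

\section{Submodular Information Measures with a Modular Term}
\label{sec:setting}

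Let $V$ be a ground set of size $n$. A function $f:2^V\to\mathbb R$ is submodular if the gain $f(A+i)-f(A)$ from adding $i\notin A$ does not increase as $A$ grows. A modular function is $\ell(A)=\sum_{i\in A}\ell_i$. We identify it with its weight vector and write $\ell(p)=\langle\ell,p\rangle$. A submodular $F$ and a query set $Q$ define the SMI $I_F(A;Q)=F(A)+F(Q)-F(A\cup Q)$.

The relevance measure of \cite{beck} is $\chi(A)=|A\cap\mathcal T|$ for a target class $\mathcal T$, and it is modular. So is graph-cut SMI, a multiple of $\sum_{i\in A,j\in Q}s_{ij}$ for similarities $s_{ij}$. Graph-cut conditional gain subtracts a modular penalty of the same form for a private set \cite{prism}. Facility-location SMI, which models coverage, is monotone and submodular. Diversity terms such as the cut $\sum_{i\in A,j\notin A}s_{ij}$, or $I_F(A;V\setminus A)$, are submodular but not monotone.

Unless stated otherwise, $f$ is any non-negative submodular function, given by a value oracle. An algorithm is an \emph{$(\alpha,\beta)$-approximation with error $\zeta$} if its output satisfies
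\[
\E[f(A)+\ell(A)]\ \ge\ \max_{O\subseteq V}\big(\alpha f(O)+\beta\ell(O)\big)-\zeta\Theta,
\qquad \Theta=\max_S f(S)+\|\ell\|_1 .
\]
Running times count oracle calls, elementary operations on reals, and draws of uniform random numbers.

A random set $A$ has \emph{marginals} $p$ if $\Pr[i\in A]=p_i$ for all $i$. The marginals determine the expectation of every modular score. The \emph{concave closure} $f^+(p)$ is the largest value of $\E f(A)$ among random sets with marginals $p$, and $f^-(p)$ is the smallest.

Independent sampling attains $(1-1/e)f^+(p)$ when $f$ is monotone \cite{ccpv}. In general it attains $(1-1/e)(1-\max_ip_i)f^+(p)$ \cite{cl}, and the linear loss in $1-\max_i p_i$ is real. For example, let $f$ indicate that $a\in A$ and $b\notin A$, with $p_a=1-p_b=\delta\le1/2$. Then $f^+(p)=\delta$, while independent sampling gives $\delta^2$.

\section{Takeaways and Main Results}

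\begin{enumerate}
\item \textbf{The trade-off is logarithmic.} Let $\alpha^*(\beta)$ be the supremum of the $\alpha$ for which there is a polynomial-time $(\alpha,\beta)$-approximation with no error. Theorems~\ref{thm:alg} and~\ref{thm:lower} give
\[
\alpha^*(\beta)=\frac{2\omega+o(1)}{\ln\frac1{1-\beta}}\qquad(\beta\to1).
\]
\item \textbf{Keeping all of $\ell$ costs a factor of order $\log n$.} At $\beta=1$, with any inverse-polynomial error $\zeta\le 1/n$, the same theorems give the optimal value $\alpha=(2\omega+o(1))/\ln n$.
\item \textbf{One sampler serves all objectives.} Theorem~\ref{thm:sampler} realizes any marginals exactly and loses a factor $O(\log n)$ against $f^+$, without looking at $f$. Theorem~\ref{thm:oblivious} shows that this order is optimal for such samplers.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Notation}
\begin{tabular}{cl}
\toprule
Term & Meaning\\
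\midrule
$\omega$ & the solution of $e^{-\omega}=\omega$, so that $2\omega=1.134\ldots$\\
$N(p)$ & $\min\{n,\ 1/(1-\max_i p_i)\}$\\
$N_\beta$ & $\min\{n,\ 1/(1-\beta)\}$, with $1/0=\infty$\\
$M_\varepsilon(N)$ & $\frac{1+\varepsilon}{2\omega}\ln N+C_\varepsilon$, with $C_\varepsilon$ from Theorem~\ref{thm:sampler}\\
$q_i,\ q_{\min}$ & $\min\{p_i,1-p_i\}$ and its minimum over $i$\\
$\wedge,\ \vee,\ x^+,\ x^-$ & coordinatewise minimum and maximum, $x\vee0$, $(-x)\vee0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Selection Guarantees}
\label{sec:upper}

The proofs for this section are in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:sampler}
For every $\varepsilon>0$ there is a constant $C_\varepsilon\ge2$ with the following property. For every $p\in[0,1]^V$ there is a distribution $\mathcal D_p$ with marginals $p$, depending only on $p$ and $\varepsilon$ and samplable in polynomial time, such that every non-negative submodular $f$ satisfies
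\[
\E_{A\sim\mathcal D_p}f(A)\ \ge\ f^+(p)/M_\varepsilon(N(p)).
\]
If $p\in(0,1)^V$, this holds with $h_p(p)$ in place of $f^+(p)$, for an affine function $h_p$ with $h_p(\one_O)\ge f(O)$ for all $O$. An unbiased estimate of $\nabla h_p$, with entries of size $O_\varepsilon(\log(n/q_{\min}))\max f$, can be drawn in time polynomial in $n$ and $\log(1/q_{\min})$.
\end{theorem}

\emph{Theorem~\ref{thm:sampler} replaces the loss $1/(1-\max_ip_i)$ of independent sampling by its logarithm.} In outline, the sampler rounds $p$ to the nearest set, draws one scale $\lambda\ge1$ with density proportional to $\lambda^{-2}$, and flips each element $i$ with probability $\lambda q_i$. The shared scale makes rare additions and rare removals occur together. Each element takes part in a range of scales of logarithmic length about $\ln N(p)$, which accounts for the loss.

The theorem also covers information measures that take negative values. For any submodular $f$, linear programming duality gives an affine minorant of $f$ whose value at $p$ is $f^-(p)$. Subtracting it yields
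\[
\E_{A\sim\mathcal D_p}f(A)-f^-(p)\ \ge\ \big(f^+(p)-f^-(p)\big)/M_\varepsilon(N(p)).
\]

\begin{theorem}\label{thm:alg}
Fix $\varepsilon>0$, and let $\beta\in[1/2,1]$.
\begin{enumerate}
\item[(a)] For every $\zeta\in(0,1)$ there is a $(\beta/M_\varepsilon(N_\beta),\beta)$-approximation with error $\zeta$ that runs in time polynomial in $n$ and $1/\zeta$.
\item[(b)] If $\beta<1$, there is a $(\beta/M_\varepsilon(2N_\beta),\beta)$-approximation with no error that runs in time polynomial in $n$ and $1/(1-\beta)$.
\end{enumerate}
\end{theorem}

\emph{Good marginals can be found efficiently.} We run online gradient ascent on the functions $h_p$. This passage from affine bounds to an algorithm follows the linearization framework of Pedramfar and Aggarwal \cite{pedramfar}. The new ingredients are the sampler and the bound $h_p$.

\section{Limits of Selection}
\label{sec:lower}

The proofs for this section are in Appendix~\ref{app:lower}. The first result shows where the logarithm comes from.

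\begin{theorem}\label{thm:oblivious}
Let $n\ge2$ be a power of two. There is a $p$ such that every distribution with marginals $p$ satisfies $\E f(A)\le 8f^+(p)/\log_2n$ for some non-negative submodular $f$ with $f^+(p)>0$.
\end{theorem}

The proof uses directed hyperedges, as in \cite{ov,qi}. Hyperedges of different sizes need different scales, and the marginals cannot pay for all of them. The next theorem applies to algorithms that may query $f$ adaptively, and it has the sharp constant.

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ there are $\delta>0$ and $N_0$ such that the following holds whenever $\beta\le 1$ and $N_\beta\ge N_0$. If a randomized algorithm makes at most $\exp(n^\delta)$ value queries on $n$-element instances and is an $(\alpha,\beta)$-approximation with error $1/n$, then
\[
\alpha\le(2\omega+\varepsilon)/\ln N_\beta .
\]
\end{theorem}

\emph{The guarantee of Theorem~\ref{thm:alg} is optimal to first order, with no complexity assumption.} As in \cite{fmv,vondrak}, we hide a good set inside a function whose typical values depend only on cardinalities. We construct this function explicitly, because the bound in terms of $n$ needs an instance that is almost linear in size in the number of scales' range $e^{\ln N_\beta}$.

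\section{Discussion}

We have found the asymptotic rate at which submodular value must be given up to preserve a modular score of mixed signs. The constant $C_\varepsilon$ in our proof is large, and the exact value of $\alpha^*(\beta)$ at a fixed $\beta$ remains open. Our lower bounds concern general submodular functions, so particular similarity-based measures may allow more. For samplers that ignore $f$ and are compared with $f^+$, we determine the order of the loss but not its leading constant.

Our guarantees hold in expectation. The proof of Theorem~\ref{thm:alg}(a) also accommodates convex constraints on the marginals, such as an expected budget. Hard constraints behave differently: under a matroid constraint, Qi \cite{qi} shows that $\alpha$ cannot exceed $1-\beta$. Finally, log-determinant SMI is not submodular in $A$ in general, so our results do not apply to it.

\begin{thebibliography}{99}
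\bibitem{beck} N. Beck, T. Pham and R. Iyer. Theoretical analysis of submodular information measures for targeted data subset selection. arXiv:2402.13454, 2024.
\bibitem{iyer} R. Iyer, N. Khargonkar, J. Bilmes and H. Asnani. Submodular combinatorial information measures with applications in machine learning. ALT, 2021.
\bibitem{prism} S. Kothawade, V. Kaushal, G. Ramakrishnan, J. Bilmes and R. Iyer. PRISM: A rich class of parameterized submodular information measures for guided subset selection. AAAI, 2022.
\bibitem{svw} M. Sviridenko, J. Vondr\'ak and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. Math. Oper. Res., 2017.
\bibitem{lu} C. Lu, W. Yang and S. Gao. Regularized non-monotone submodular maximization. Optimization, 2024.
\bibitem{bodek} K. Bodek and M. Feldman. Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case. ESA, 2022.
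\bibitem{qi} B. Qi. On maximizing sums of non-monotone submodular and linear functions. arXiv:2205.15874, 2022.
\bibitem{aggarwaldu} V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
\bibitem{feldmankuhnle} M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.
\bibitem{threshold} The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
\bibitem{ccpv} G. Calinescu, C. Chekuri, M. P\'al and J. Vondr\'ak. Maximizing a submodular set function subject to a matroid constraint. IPCO, 2007.
\bibitem{cl} C. Chekuri and V. Livanos. On submodular prophet inequalities and correlation gap. SAGT, 2021.
\bibitem{pedramfar} M. Pedramfar and V. Aggarwal. From linear to linearizable online optimization. arXiv:2405.00065.
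\bibitem{ov} S. Oveis Gharan and J. Vondr\'ak. Submodular maximization by simulated annealing. SODA, 2011.
\bibitem{fmv} U. Feige, V. Mirrokni and J. Vondr\'ak. Maximizing non-monotone submodular functions. SIAM J. Comput., 2011.
\bibitem{vondrak} J. Vondr\'ak. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.
\bibitem{edmonds} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In Combinatorial Structures and Their Applications, 1970.
\bibitem{schrijver} A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. J. Combin. Theory Ser. B, 2000.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
\end{thebibliography}

\appendix

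\section{Proofs of the Selection Guarantees}
\label{app:upper}

\subsection{Flipping coordinates}

Fix $p\in(0,1)^V$. Its two \emph{sides} are $U=\{i:p_i>1/2\}$ and $L=V\setminus U$. Put $g(Z)=f(Z\triangle U)$. A random set $Z$ has marginals $q$ exactly when $Z\triangle U$ has marginals $p$. Write $\partial_jg(X)=g(X+j)-g(X-j)$. Submodularity of $f$ is equivalent to the following property.

\begin{quote}
(S) The value $\partial_jg(X)$ does not increase when $X$ gains an element on the side of $j$, and does not decrease when $X$ gains an element on the other side.
\end{quote}

Let $X_z$ contain each $i$ independently with probability $z_i$. Put $G(z)=\E g(X_z)$ and $\Delta_B(z)=G(z\vee\one_B)-G(z)$. By (S), $G$ is concave along non-negative directions supported on one side. Also, the gain in $G$ from raising coordinates on one side is nondecreasing in the coordinates of the other side.

The first lemma is a form of the sampling inequality of \cite{fmv}.

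\begin{lemma}\label{lem:compare}
If $z$, $\bar z$ and $2\bar z-z$ lie in $[0,1]^V$, then $G(z)\le4G(\bar z)$.
\end{lemma}
\begin{proof}
The hypothesis is invariant under flipping coordinates. We may therefore argue with the multilinear extension $\tilde f$ of $f$, which is non-negative and concave along non-negative directions. Let $y=z\wedge\bar z$. Each coordinate of $2y-z$ and of $2\bar z-y$ is a coordinate of $z$, $\bar z$ or $2\bar z-z$, so both points lie in the cube. Concavity on the segment from $2y-z$ to $z$ gives $\tilde f(y)\ge\tilde f(z)/2$. Concavity on the segment from $y$ to $2\bar z-y$ gives $\tilde f(\bar z)\ge\tilde f(y)/2$.
\end{proof}

We use Edmonds' min--max theorem \cite{edmonds}: if $h$ is submodular and $h(\emptyset)=0$, there is a vector $y$ with $y(B)\le h(B)$ for all $B$ and $\sum_jy_j^-=-\min h$. Such a vector can be computed in polynomial time \cite{schrijver}.

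\begin{lemma}\label{lem:linear}
Let $Y$ be a subset of one side. Suppose that $z_j=sq_j\le1/2$ and $q_j\le\kappa$ for all $j\in Y$. Put $w_j(z)=\E(\partial_jg(X_z))^+$ for $j\in Y$, and $w_j(z)=0$ otherwise. There is a vector $v(z)\ge0$ supported on $Y$ such that
\begin{gather*}
-\langle v(z),\one_B\rangle\le\Delta_B(z)\le\langle w(z),\one_B\rangle\qquad\text{for all }B\subseteq Y,\\
\langle v(z),q\rangle\le\kappa G(z),\qquad
0\le\langle w(z),q\rangle-\sum_{j\in Y}q_j\partial_jG(z)\le2\kappa G(z).
\end{gather*}
If $s>0$, then $\langle w(z),q\rangle\le(1/s+2\kappa)G(z)$.
\end{lemma}
\begin{proof}
For a fixed set $X$, the function $h(B)=g(X\cup B)-g(X)$ is submodular on $Y$, and
\[
-g(X)\le h(B)\le\sum_{j\in B\setminus X}\partial_jg(X).
\]
Averaging over $X=X_z$ gives the upper bound on $\Delta_B$. Let $y$ be Edmonds' vector for $h$, so that $\sum_jy_j^-\le g(X)$. Then $v(z)=\E y^-$ has both stated properties.

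Taking $B=\{j\in Y\setminus X:\partial_jg(X)<0\}$ shows that $\sum_{j\in Y\setminus X}(\partial_jg(X))^-\le g(X)$. The event $j\notin X_z$ has probability at least $1/2$ and is independent of $\partial_jg(X_z)$. Hence $\sum_{j\in Y}\E(\partial_jg(X_z))^-\le2G(z)$, which gives the two-sided estimate. Finally, $\sum_{j\in Y}q_j\partial_jG(z)$ is the derivative of $G$ in $s$. As $G$ is concave and non-negative on $[0,s]$, this derivative is at most $G(z)/s$.
\end{proof}

\subsection{Blocks of scales}

We may assume $\varepsilon\le1/10$. Since $\int_\omega^\infty re^{-r}dr=\omega(1+\omega)$, we can fix $R\ge1$ with
\[
Z_R:=\int_\omega^Rre^{-r}\,dr\ \ge\ \frac{\omega(1+\omega)}{1+\varepsilon}.
\]
A constant $K\ge R$ will be chosen later. Until then, constants in $O(\cdot)$ may depend on $R$ but not on $K$. For integers $b\ge0$, put
\[
\Lambda_b=e^{Kb},\qquad W_b=\{i:q_i>1/\Lambda_{b+2}\}.
\]
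We define increasing sets $E_b\supseteq W_b$ and a last index $b^*$ in two cases.
\begin{itemize}
\item If $N(p)=n$, let $E_b=\{i:q_i>1/(n\Lambda_{b+2})\}$, and let $b^*$ be the first $b$ with $W_b=V$.
\item If $N(p)<n$, let $E_b=V$ and $b^*=\lceil(\ln N(p))/K\rceil$.
\end{itemize}
Put $Y_b=E_b\setminus W_b$. In both cases:
\begin{enumerate}
\item[(B1)] $U\subseteq W_{b^*}$ and $E_{b^*}=V$;
\item[(B2)] $q(E_b\setminus E_{b-1})\le1/\Lambda_b$ for $b\ge1$;
\item[(B3)] each element lies in $Y_b$ for at most $(\ln N(p))/K+2$ indices $b\le b^*$.
\end{enumerate}

For $0\le t,s\le\Lambda_{b+1}$, let $z_b(t,s)$ have coordinates $1$ on $W_b$, $tq_i$ on $Y_b\cap L$, $sq_i$ on $Y_b\cap U$, and $0$ elsewhere. Its coordinates on $Y_b$ are at most $e^{-K}<1/2$. Let $x_b=z_b(\Lambda_b,\Lambda_b)$, and let $\bar x_b$ be $x_b$ with its coordinates on $W_b$ replaced by $1/2$. Note that $z_b(t,s)\le x_{b+1}$. Define
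\[
D_b=\int_{\Lambda_b}^{\Lambda_{b+1}}G(z_b(\lambda,\lambda))\frac{d\lambda}{\lambda^2},
\qquad \gamma_b=\frac{G(\bar x_b)}{\Lambda_b}.
\]
Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:ref}
G(z)\le4\Lambda_b\gamma_b\qquad\text{whenever }0\le z\le x_b.
\end{equation}

For a set $O$ with parts $O_L=O\cap L$ and $O_U=O\cap U$, define the \emph{interaction}
\[
J_O(z)=\Delta_{O_U}(z\vee\one_{O_L})-\Delta_{O_U}(z)
=\Delta_{O_L}(z\vee\one_{O_U})-\Delta_{O_L}(z).
\]
By (B1), $J_O(x_{b^*})=0$. The next lemma bounds $g(O)$ by the interaction. The lemma after it bounds the drop of the interaction across a block.

\begin{lemma}\label{lem:enter}
For $b\le b^*$ there is a vector $a_b\ge0$ with $\langle a_b,q\rangle\le36\gamma_b$ such that, for all $O\subseteq E_b$,
\[
g(O)\le J_O(x_b)+8G(\bar x_b)+a_b(O).
\]
\end{lemma}
\begin{proof}
Write points as pairs of an $L$-part and a $U$-part, and let $x_b=(x^L,x^U)$. By (S) and $G\ge0$,
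\begin{align*}
g(O)-G(\one_{O_L},0)&\le G(x^L\vee\one_{O_L},\one_{O_U}),\\
G(x^L\vee\one_{O_L},\one_{O_U})-G(x^L,\one_{O_U})
&\le\Delta_{O_L}(x_b\vee\one_{O_U})=J_O(x_b)+\Delta_{O_L}(x_b).
\end{align*}
Lemma~\ref{lem:compare} gives
\[
G(\one_{O_L},0)\le4G(\bar x_b\vee\one_{O_L\cap Y_b}),\qquad
G(x^L,\one_{O_U})\le4G(\bar x_b\vee\one_{O_U\cap Y_b}).
\]
Since $x_b=1$ on $W_b$, we conclude that
\[
g(O)\le J_O(x_b)+8G(\bar x_b)+\Delta_{O_L\cap Y_b}(x_b)
+4\Delta_{O_L\cap Y_b}(\bar x_b)+4\Delta_{O_U\cap Y_b}(\bar x_b).
\]
Bound the last three terms by Lemma~\ref{lem:linear}, with $s=\Lambda_b$, $\kappa=1/\Lambda_b$, and $Y=Y_b\cap L$ or $Y_b\cap U$. By \eqref{eq:ref}, each contributes at most $12\gamma_b$ to $\langle a_b,q\rangle$.
\end{proof}

\begin{lemma}\label{lem:cross}
For $b<b^*$ there is a vector $u_b\ge0$ such that $J_O(x_b)-J_O(x_{b+1})\le u_b(O)$ for all $O\subseteq E_b$, and
\[
\langle u_b,q\rangle\le\frac{1+\varepsilon}{2\omega}D_b+O(\gamma_b+\gamma_{b+1}).
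\]
\end{lemma}
\begin{proof}
\emph{One step.} Suppose that $z\le z'$ agree on $U$. By (S), $\Delta_{O_U}(z\vee\one_{O_L})\le\Delta_{O_U}(z'\vee\one_{O_L})$, so
\[
J_O(z)-J_O(z')\le\Delta_{O_U}(z')-\Delta_{O_U}(z).
\]
Suppose also that their common $U$-part is that of some $z_c(t,s)$, where $c\in\{b,b+1\}$. Then Lemma~\ref{lem:linear}, with $Y=Y_c\cap U$ and $\kappa=1/\Lambda_{c+2}$, bounds the right side by $\langle w(z')+v(z),\one_O\rangle$. Call $w(z')+v(z)$ the \emph{charge} of the step. It does not depend on $O$. Its \emph{cost} is its inner product with $q$. Steps that raise only $U$-coordinates are treated symmetrically.

We construct a random increasing path from $x_b$ to $x_{b+1}$ and let $u_b$ be the expected sum of its charges. The first claim then follows by telescoping.

\emph{The path.} Draw $r$ with density $re^{-r}/Z_R$ on $[\omega,R]$. Draw $\theta$ uniformly from $[0,r)$, and put $\lambda_k=\Lambda_be^{\theta+kr}$. Start at $z_b(t,s)$ with $t=s=\Lambda_b$. For $k=0,1,\dots$, as long as $\lambda_k\le\Lambda_{b+1}$, raise $t$ and $s$ alternately to $\lambda_k$. A fair coin decides which goes first. Then take two closing steps: raise the $L$-part to that of $x_{b+1}$, and then do the same for the $U$-part.

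Before the closing steps, both parameters are at least $e^{-2R}\Lambda_{b+1}$. By Lemma~\ref{lem:linear} and \eqref{eq:ref}, the closing steps therefore cost $O(\gamma_{b+1})$.

\emph{Cost of the alternating steps.} Put $\Phi(t,s)=G(z_b(t,s))$. Let $P_U(t,s)$ be $\langle w(z_b(t,s)),q\rangle$ for $Y=Y_b\cap U$, and define $P_L$ in the same way for $Y=Y_b\cap L$. Both are non-negative. By (S), $P_U$ is nonincreasing in $s$ and $P_L$ is nonincreasing in $t$. Lemma~\ref{lem:linear} and \eqref{eq:ref} give
\begin{equation}\label{eq:P}
0\le P_U-\partial_s\Phi\le8e^{-K}\gamma_{b+1},\qquad
0\le P_L-\partial_t\Phi\le8e^{-K}\gamma_{b+1}.
\end{equation}
When one parameter is raised to $\lambda_k$, the other is at least $\lambda_ke^{-r}$. A step that raises $t$ therefore costs at most $P_U(\lambda_k,\lambda_ke^{-r})+4e^{-K}\gamma_{b+1}$, and symmetrically for $s$. There are at most $K/\omega+1$ such steps, and $Ke^{-K}\le1$.

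Given $r$, the points $\lambda_k$ have intensity $d\lambda/(r\lambda)$ on $[\Lambda_b,\Lambda_{b+1}]$. Each raises $t$ with probability $1/2$, independently of $\theta$. So the expected cost given $r$ is at most $\Psi(r)/(2r)+O(\gamma_{b+1})$, where
\[
\Psi(r)=\int_{\Lambda_b}^{\Lambda_{b+1}}
\big[P_U(\lambda,\lambda e^{-r})+P_L(\lambda e^{-r},\lambda)\big]\frac{d\lambda}{\lambda}.
\]
Consequently,
\begin{equation}\label{eq:ub}
\langle u_b,q\rangle\le\frac1{2Z_R}\int_\omega^Re^{-r}\Psi(r)\,dr+O(\gamma_{b+1}).
\end{equation}

\emph{Two estimates of $\Psi$.} Substitute $y=\lambda e^{-r}$, and use \eqref{eq:P} and $\Phi\ge0$:
\[
\int_0^\infty e^{-r}\Psi(r)\,dr
=\int_{\Lambda_b}^{\Lambda_{b+1}}\int_0^\lambda\big[P_U(\lambda,y)+P_L(y,\lambda)\big]\,dy\,\frac{d\lambda}{\lambda^2}
\le2D_b+16Ke^{-K}\gamma_{b+1}.
\]
The function $\Psi$ is non-negative and nondecreasing. By \eqref{eq:P}, integration by parts and \eqref{eq:ref},
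\[
\Psi(r)\ge\Psi(0)\ge\int_{\Lambda_b}^{\Lambda_{b+1}}\Big(\frac{d}{d\lambda}\Phi(\lambda,\lambda)\Big)\frac{d\lambda}{\lambda}
\ge D_b-4\gamma_b.
\]
Apply the second estimate on $[0,\omega]$, where $\int_0^\omega e^{-r}dr=1-\omega$, and subtract it from the first. This gives
\[
\int_\omega^Re^{-r}\Psi(r)\,dr\le(1+\omega)D_b+O(\gamma_b+\gamma_{b+1}).
\]
The lemma follows from \eqref{eq:ub} and the choice of $R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampler}}

Coordinates with $p_i\in\{0,1\}$ can be fixed and removed without increasing $N(p)$. So assume $p\in(0,1)^V$.

\emph{The affine bound.} Define
\[
h(z)=8G(\bar x_0)+\Big\langle\sum_{b\le b^*}a_b+\sum_{b<b^*}u_b
+8\sum_{1\le b\le b^*}G(\bar x_b)\one_{E_b\setminus E_{b-1}},\ z\Big\rangle .
\]
Given $O$, let $b_0$ be the least index with $O\subseteq E_{b_0}$. Lemmas~\ref{lem:enter} and~\ref{lem:cross}, together with $J_O(x_{b^*})=0$, give
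\[
g(O)\le8G(\bar x_{b_0})+a_{b_0}(O)+\sum_{b_0\le b<b^*}u_b(O)\le h(\one_O).
\]
The last step holds because all coefficients are non-negative, and because $O$ meets $E_{b_0}\setminus E_{b_0-1}$ if $b_0\ge1$. Let $h_p$ be $h$ written in the original coordinates. Then $h_p(p)=h(q)$, and $h_p(p)\ge f^+(p)$ by averaging.

By the two lemmas and (B2), there is a constant $C$, depending only on $R$, such that
\[
h(q)\le\frac{1+\varepsilon}{2\omega}\sum_{b<b^*}D_b+C\sum_{b\le b^*}\gamma_b=\int G\,d\nu .
\]
Here the measure $\nu$ puts density $\frac{1+\varepsilon}{2\omega}\lambda^{-2}$ on the point $z_b(\lambda,\lambda)$, for $b<b^*$ and $\lambda\in[\Lambda_b,\Lambda_{b+1}]$. It also puts mass $C/\Lambda_b$ on $\bar x_b$ for $b\le b^*$. It does not depend on $f$. Now fix $K=\max\{R,C/\varepsilon\}$.

\emph{The marginals of $\nu$.} Block $b$ has mass at most $(1+C)/\Lambda_b$, so the total mass $|\nu|$ is at most $2(1+C)$. Consider $m_i=\int z_i\,d\nu$.
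\begin{itemize}
\item A block with $i\notin E_b$ contributes nothing.
\item A block with $i\in Y_b$ contributes at most $(\frac{1+\varepsilon}{2\omega}K+C)q_i$.
\item A block with $i\in W_b$ has $1/\Lambda_b<e^{2K}q_i$. By a geometric sum, these blocks contribute at most $2(1+C)e^{2K}q_i$ in total.
\end{itemize}
By (B3), $m_i\le Mq_i$ for $M=\frac{1+3\varepsilon}{2\omega}\ln N(p)+C'$, where $C'$ depends only on $\varepsilon$. We take $C'\ge4(1+C)$, so that $M\ge2|\nu|$.

\emph{The sampler.} With probability $|\nu|/M$, draw $z$ from $\nu/|\nu|$. With the remaining probability $\pi\ge1/2$, take $z_i=(q_i-m_i/M)/\pi$. This lies in $[0,1]$ because $q_i\le1/2$. Output $A=X_z\triangle U$. Since $\E z=q$, the marginals of $A$ are exactly $p$. Since $G\ge0$,
\[
\E f(A)\ge\frac1M\int G\,d\nu\ge\frac{h_p(p)}M .
\]
Replacing $\varepsilon$ by $\varepsilon/3$ gives the stated bound.

There are $O(\log(n/q_{\min}))$ blocks, and each path has $O_\varepsilon(1)$ steps. Each coordinate of $w(z)$ and $v(z)$, and each $G(\bar x_b)$, is the expectation of an efficiently computable quantity in $[0,\max f]$. Drawing each path and each set $X_z$ once gives the required estimate of $\nabla h_p$. \qed

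\subsection{Proof of Theorem~\ref{thm:alg}}

(a) Put $M=M_\varepsilon(N_\beta)$ and $\mathcal P=\{\beta((1-\zeta)y+\frac\zeta2\one):y\in[0,1]^V\}$. Every $p\in\mathcal P$ has $N(p)\le N_\beta$ and $q_{\min}\ge\zeta/4$.

Run projected online gradient ascent on $\mathcal P$ for $T$ rounds. In round $k$, at the point $p_k$, use the affine reward $r_k=h_{p_k}/M+\ell$ and the gradient estimate of Theorem~\ref{thm:sampler}. If $\mathcal P$ has diameter at most $d$ and the estimates have norm at most $d'$, the expected regret against any fixed point is $O(dd'\sqrt T)$ \cite{zinkevich}. We can set the step size because $\max f\le f(\emptyset)+\sum_if(\{i\})\le(n+1)\max f$. Thus, for some $T$ polynomial in $n$ and $1/\zeta$, and for every $p^*\in\mathcal P$,
\[
\frac1T\sum_k\E\, r_k(p_k)\ge\frac1T\sum_k\E\, r_k(p^*)-\zeta\Theta .
\]
Output a sample from $\mathcal D_{p_k}$ for a uniformly random $k$. By Theorem~\ref{thm:sampler}, its expected value is at least the left side.

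For a set $O$, take $p^*=\beta((1-\zeta)\one_O+\frac\zeta2\one)$. This is the mean of a random set that equals $O$ with probability at least $\beta(1-\zeta)$. Hence $h_{p_k}(p^*)\ge\beta(1-\zeta)f(O)$. Also $\ell(p^*)\ge\beta\ell(O)-\zeta\|\ell\|_1$. The total error is at most $2\zeta\Theta$, and we rescale $\zeta$. The same argument applies when $y$ ranges over a convex subset of the cube with an efficient projection, for comparison sets $O$ whose indicators lie in that subset.

(b) Put $\alpha=\beta/M_\varepsilon(2N_\beta)\le\beta/2$. Delete every $i$ with $\alpha f(\{i\})+\beta\ell_i<0$. By submodularity, this does not change $\max(\alpha f+\beta\ell)$. Let $v$ be the best value of $f+\ell$ on the empty set and the remaining singletons. Every remaining $i$ has $\ell_i\ge-f(\{i\})/2$, so $f(\{i\})\le2v$ and $|\ell_i|\le v$. Hence $\Theta\le4nv$ on the reduced instance.

Let $\pi=(1-\beta)/2$ and $\beta'=\beta/(1-\pi)$, so that $N_{\beta'}\le2N_\beta$. With probability $\pi$, output the set of value $v$. Otherwise run part (a) with $\beta'$ and $\zeta=\pi/(4n)$. For every $O$ in the reduced instance, the expected value is at least $\alpha f(O)+\beta\ell(O)-\zeta\Theta+\pi v\ge\alpha f(O)+\beta\ell(O)$. \qed

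\section{Proofs of the Limits}
\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:oblivious}}

Split $V$ into sets $L$ and $U$ of size $k=n/2$. Let $p$ equal $1/k$ on $L$ and $1-1/k$ on $U$. For $\tau\in\{1,2,4,\dots,k\}$, take $I\subseteq L$ and $J\subseteq U$ of size $k/\tau$. Let $f_{I,J}(A)$ indicate that $A\cap I\ne\emptyset$ and $J\not\subseteq A$. This function is submodular.

Match $L$ with $U$ so that $I$ is matched with $J$. Starting from $U$, exchange a uniformly random matched pair. The resulting set has marginals $p$, so $f_{I,J}^+(p)\ge1/\tau$.

Now let $A$ have marginals $p$ and satisfy $\E f_{I,J}(A)\ge\alpha/\tau$ for all $\tau,I,J$. Put $x=|A\triangle U|$, so that $\E x=2$. Averaging over independent uniform $I$ and $J$ gives $\alpha\le\E[\tau\min\{1,x/\tau\}^2]$. Sum this over the $\log_2n$ values of $\tau$, and use
\[
\sum_{\tau\le x}\tau+x^2\sum_{\tau>x}\frac1\tau\le4x.
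\]
We obtain $\alpha\log_2n\le8$. \qed

\subsection{The hard function}

Consider functions whose variables are divided into a left group and a right group. Call such a function \emph{admissible} if its increments in any variable are nonincreasing in each variable of the same group, including that variable itself, and nondecreasing in each variable of the other group. Admissibility is preserved by:
\begin{itemize}
\item non-negative combinations;
\item replacing a variable by a sum of variables of its group;
\item replacing a variable in which the function is nondecreasing by a nondecreasing concave function of that variable.
\end{itemize}

Fix $\eta\in(0,1/10)$ and $\Gamma\ge1$. Put
\[
\xi=\eta/\Gamma,\qquad T=e^\Gamma/\eta,\qquad T'=(\Gamma+1)T/\eta,
\]
and define
\begin{gather*}
\psi(x)=\ln(1+\eta x)\wedge\Gamma,\qquad
\rho(x)=(x/T')\wedge1,\qquad
a(x)=(\Gamma+1)(x\wedge T),\\
d(x,w)=\Gamma w+(\xi-w)\psi(x),\qquad
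\varphi(x,y)=\int_0^\omega\big[(x\wedge cy)+(cx\wedge y)\big]\frac{dc}c .
\end{gather*}
Note that $\psi(x)=\Gamma$ for $x\ge T$, that $0\le d\le\eta$ for $w\in[0,\xi]$, and that $\varphi(x,y)\le\omega(x+y)$.

The left variables are $t\ge0$, $u_1\in[0,\xi]$ and $u_2\in[0,1]$. The right variables $s,v_1,v_2$ have the same ranges. With $\tau=t+u_1$ and $\sigma=s+v_1$, let $H=H_1+\dots+H_5$, where
\begin{align*}
H_1&=\varphi(\tau\wedge T,\sigma\wedge T),\\
H_2&=\eta\big[(\tau\wedge T')+(\sigma\wedge T')\big],\\
H_3&=u_2v_2\Gamma+u_2(1-v_2)\psi(\sigma)+(1-u_2)v_2\psi(\tau)
+(1-u_2)(1-v_2)\big(\psi(\tau)\wedge\psi(\sigma)\big),\\
H_4&=\rho(\sigma)a(\tau)+(1-\rho(\sigma))\,v_2\,d(\tau,u_1),\\
H_5&=\rho(\tau)a(\sigma)+(1-\rho(\tau))\,u_2\,d(\sigma,v_1).
\end{align*}
The term $H_3$ carries the value of the hidden set. The term $H_1$ gives ordinary elements gains large enough to mask the hidden ones. The other terms are small corrections that make the masking exact. For $u,v\in[0,1]$, define
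\[
\hat H(t,u;s,v)=H\big(t,\ u\wedge\xi,\ (u-\xi)^+;\ s,\ v\wedge\xi,\ (v-\xi)^+\big),
\qquad \Phi(x,y)=\hat H(x,0;y,0).
\]

\begin{lemma}\label{lem:admissible}
The function $\hat H$ is admissible.
\end{lemma}
\begin{proof}
We first show that every $H_i$ is admissible, and nondecreasing in $u_1$. For $H_1$ and $H_2$ this follows from the closure rules, because $x\wedge cy$ and $cx\wedge y$ are admissible and nondecreasing.

For $H_3$, treat $x=\psi(\tau)$ and $y=\psi(\sigma)$ as variables in $[0,\Gamma]$. The slopes in $x$ and $u_2$ are
\[
(1-u_2)\big[v_2+(1-v_2)\one_{x<y}\big]
\qquad\text{and}\qquad
v_2(\Gamma-x)+(1-v_2)(y-x)^+ .
\]
Both are non-negative, nonincreasing in $(x,u_2)$, and nondecreasing in $(y,v_2)$. The right variables are symmetric, and the closure rules apply.

For $H_4$, regard $a=a(t+u_1)$ and $d=d(t+u_1,u_1)$ as functions of $(t,u_1)$. Both are admissible and nondecreasing. For $d$, this follows by starting from $\Gamma u_1+(\xi-u_1)x$ with $x\in[0,\Gamma]$. The slopes of $d$ are at most $\Gamma+1$ for $\tau<T$, and they vanish for $\tau>T$. Both functions vanish at the origin. So $a-d$ is non-negative and nondecreasing.

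Now treat $\rho=\rho(\sigma)$ as a right variable in $[0,1]$. For fixed $(\rho,v_2)$, the term $H_4$ is a non-negative combination of $a$ and $d$. Its slopes in $\rho$ and $v_2$ are $a-v_2d$ and $(1-\rho)d$. They are non-negative, nondecreasing in $(t,u_1)$, and nonincreasing in $(\rho,v_2)$. Hence $H_4$ is admissible and nondecreasing in every variable. The same holds for $H_5$ by symmetry.

We now pass from $H$ to $\hat H$. The variables $u_1$ and $u_2$ are nondecreasing in $u$, so every condition involving two different variables carries over. It remains to check concavity in $u$ at $u=\xi$; the case of $v$ is symmetric. The right derivative there is
\begin{equation}\label{eq:junction}
(1-v_2)\big(\psi(\sigma)-\psi(\tau)\big)^+
+(1-\rho(\tau))\,d(\sigma,v_1)
+v_2\big(\Gamma-\psi(\tau)\big).
\end{equation}
Every $H_i$ has a non-negative left derivative in $u_1$. We show that those of $H_1$, $H_2$ and $H_4$ dominate the three terms of \eqref{eq:junction}, in order.
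\begin{itemize}
\item Put $y=\sigma\wedge T$. The first term vanishes unless $\tau<y$. In that case the left derivative of $H_1$ is
\[
\omega+\big(\ln(\omega y/\tau)\big)^+\ \ge\ \ln(y/\tau)\ \ge\ \psi(\sigma)-\psi(\tau),
\]
where we used $\omega+\ln\omega=0$.
\item The second term vanishes if $\tau>T'$. Otherwise it is at most $\eta$, which is the left derivative of $H_2$.
\item The left derivatives of $a$ and $d$ in $u_1$ are both at least $\Gamma-\psi(\tau)$. So that of $H_4$ is at least $v_2(\Gamma-\psi(\tau))$. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:hide}
Put $c=\omega+3\eta$.
\begin{enumerate}
\item[(i)] $0\le\hat H\le7T'$ and $\hat H(0,1;0,1)\ge(1-\eta)^2\Gamma$.
\item[(ii)] $\Phi(x,y)\le c(x+y)$.
\item[(iii)] Suppose that $u\le\xi$ or $t\ge T'$, and also that $v\le\xi$ or $s\ge T'$. Then $\hat H(t,u;s,v)=\Phi(t+u,s+v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
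(i) The five terms are non-negative and at most $2T'$, $2T'$, $T'$, $T'$ and $T'$. At the given point, $H_3\ge(1-\xi)^2\Gamma$.

(ii) When $u_2=v_2=0$, we have $H_1\le\omega(\tau+\sigma)$, $H_2\le\eta(\tau+\sigma)$, $H_3\le\eta\tau$, $H_4\le\eta\sigma$ and $H_5\le\eta\tau$.

(iii) On the region $t\ge T'$, no term depends on the left variables. There we may replace $(t,u)$ by $(t+u,0)$, and the same holds on the right. After these replacements $u_2=v_2=0$. Then $H$ depends only on $\tau$ and $\sigma$, which equal the original values of $t+u$ and $s+v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a small $\eta$, write $N=N_\beta$, and put
\[
\Gamma=(1-\eta)\ln N,\qquad k=\lceil2(T'+1)/\xi\rceil,\qquad m=\lfloor n/(2k)\rfloor .
\]
Since $k=O_\eta(\Gamma^2e^\Gamma)$, we have $k\Gamma\le N^{1-\eta/2}$ for large $N$. As $N\le n$ and $N\le1/(1-\beta)$, it follows that
\begin{equation}\label{eq:sizes}
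\xi m\ge\tfrac\eta4n^{\eta/2},\qquad k/n\le N^{-\eta/2},\qquad(1-\beta)k\le N^{-\eta/2}.
\end{equation}

Take disjoint sets $L$ and $U$ of size $km$. All other elements have no effect on $f$ or $\ell$. Choose $L^*\subseteq L$ and $U^*\subseteq U$ of size $m$, independently and uniformly. Define $f(A)=g(A\triangle U)$, where
\[
g(Z)=\hat H\Big(\frac{|Z\cap(L\setminus L^*)|}m,\frac{|Z\cap L^*|}m;\
\frac{|Z\cap(U\setminus U^*)|}m,\frac{|Z\cap U^*|}m\Big).
\]
By Lemma~\ref{lem:admissible}, $g$ satisfies (S). Thus $f$ is submodular, and it is non-negative. Let $\ell_i=-c/m$ on $L$ and $\ell_i=c/m$ on $U$. Then $\Theta=O(k)$. The set $O=L^*\cup(U\setminus U^*)$ has
\[
f(O)\ge(1-\eta)^2\Gamma,\qquad \ell(O)=c(k-2).
\]

For a set $A$, put $Z=A\triangle U$, $x=|Z\cap L|/m$ and $y=|Z\cap U|/m$. Then $\ell(A)=c(k-x-y)\le ck$. Call $A$ \emph{typical} if the arguments of $\hat H$ satisfy the hypothesis of Lemma~\ref{lem:hide}(iii). A typical set has $f(A)=\Phi(x,y)$, and hence $f(A)+\ell(A)\le ck$.

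Fix $A$ independently of $(L^*,U^*)$. If $x\ge T'+1$, then $t\ge T'$. Otherwise $|Z\cap L^*|$ is hypergeometric with mean at most $\xi m/2$. By the Chernoff bound for sampling without replacement \cite{hoeffding}, it exceeds $\xi m$ with probability at most $e^{-\xi m/6}$. The same holds on $U$. So $A$ is atypical with probability at most $2e^{-\xi m/6}$.

Take $\delta=\eta/3$. Run the algorithm with each query answered by $\Phi(x,y)$, stopping it if it exceeds its query bound. Its queries and output are then independent of $(L^*,U^*)$. By \eqref{eq:sizes} and a union bound, for large $N$ they are all typical with probability at least $1-1/n$. On that event, the run coincides with the run on $f$. Averaged over the instance, the algorithm's expected value is therefore at most $ck+O(k/n)$.

An $(\alpha,\beta)$-approximation with error $1/n$ and $\alpha\ge0$ must thus satisfy
\[
\alpha(1-\eta)^2\Gamma+\beta c(k-2)\le ck+O(k/n).
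\]
By \eqref{eq:sizes}, this gives
\[
\alpha\le\frac{2\omega+6\eta+O(N^{-\eta/2})}{(1-\eta)^3\ln N}.
\]
Choosing $\eta$ small and then $N_0$ large completes the proof. \qed

\end{document}
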